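# Resampling the Maximizer: A Short Proof of the Statistical Consistency of Direct Density Ratio Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Density Ratio Optimization (DDRO) aligns a large language model without positing a model of human preferences. Its main guarantee is an $L^2$ error bound of Higuchi and Suzuki (2025), whose proof chains symmetrization, the contraction principle and a lemma on Bregman divergences. We give a short proof that invokes none of these results. Its one probabilistic step compares a maximizer with an independent copy of itself, and so turns each centered loss term directly into a Rademacher term of the model. The resulting bound is sharper: the dependence on the smallest preferred probability disappears, and the constant 4 becomes 2. We also state the conventions that the original proof uses implicitly, and show that the bound is false without them.

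## 1 Introduction

Large language models are commonly aligned with human feedback by fitting a parametric preference model, such as that of Bradley and Terry (Ouyang et al., 2022; Rafailov et al., 2023). If that model is wrong, more data need not lead to the preferred behavior.

DDRO (Higuchi & Suzuki, 2025) instead estimates the ratio between the unpreferred and preferred response distributions $p^-$ and $p^+$ by minimizing a Bregman divergence (Sugiyama et al., 2012). In the notation of Section 3, its main theorem (their Theorem 4.1) is the bound

$$
\mathbb E\,\|p_{\hat\theta}-p^+\|^2\le \frac{2(1-t)^2}{t^2m_+^2\,\mu}\Big[4\,\mathrm{Lip}(h)\big(\mathcal R_{n^+}(\mathcal H)+\mathcal R_{n^-}(\mathcal H)\big)+\inf_{\theta\in\Theta}\mathcal L(\theta)\Big],\tag{1}
$$

where $m_+\le1$ is the smallest positive value of $p^+(y\mid x)$.

However, most of the work in the proof of (1) is done by cited results. One introduces random signs, a second removes the loss function, and a third converts the divergence into a distance. In this work, we show that a single elementary inequality does the job of the first two, and that Taylor's formula does the job of the third. We make two contributions.

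1. **Methodological Contribution:** We pass from the generalization gap to the Rademacher complexity of the model in one induction. It needs no ghost sample, no sign-swapping argument and no Rademacher complexity of the loss class.
2. **Theoretical Contribution:** We prove (1) with $m_+$ replaced by 1 and with 4 replaced by 2, using no external result beyond calculus.

Section 2 reviews the existing proofs and the ideas we borrow. Section 3 gives the setting and the key inequality. Section 4 states the error bound and relates it to the original statement, and Section 5 concludes. The complete proof of the bound consists of Appendices A and B.

## 2 Related Work: Limitations of Existing Proofs

Higuchi and Suzuki (2025) bound the excess risk by twice a two-sided uniform deviation. They control this deviation by symmetrization (see Giné & Zinn, 1984) and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). They then reach the $L^2$ distance through a lemma of Kato and Teshima (2021) and an auxiliary estimate, which introduces $m_+$. Takahashi et al. (2026) quote (1) and prove an analogous bound, free of $m_+$, for a different estimator based on the relative density ratio. They also rely on the standard Rademacher argument.

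The shortest route we know in the literature is the one-sided argument in Shalev-Shwartz and Ben-David (2014, Chapter 26). It avoids absolute values and already gives the constant 2, but it still has two stages. Symmetrization draws a ghost sample, applies Jensen's inequality, swaps the two samples according to random signs, and splits a supremum. Contraction then treats one coordinate at a time with a two-point inequality (Meir & Zhang, 2003; see also Maurer, 2016).

In contrast, our argument has one stage, about as long as the proof of contraction alone. We keep the coordinatewise induction and the two-point inequality from those works, and the one-sided reduction from the textbook. We replace the whole symmetrization stage by two equalities of expectations, which are close in spirit to the renaming identity of algorithmic stability (Bousquet & Elisseeff, 2002). The resulting inequality, Proposition 3.4, is known, since it follows by composing the two stages. Our contribution is its direct derivation, which we have not seen elsewhere.

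## 3 Resampling the Maximizer

We first recall the DDRO estimator and then state the inequality that drives the proof.

### 3.1 Problem Setting

**Assumption 3.1 (Assumption on Distributions).** The prompt set $\mathcal X$ and the response set $\mathcal Y$ are finite, and the reference model satisfies $p_{\rm ref}=tp^++(1-t)p^-$ for some $t\in(0,1)$.

We write $z=(x,y)$ and $p(z)=p(y\mid x)$. For a prompt distribution $p_{\rm x}$, let $P^\pm(z)=p_{\rm x}(x)p^\pm(y\mid x)$. Let $\mathcal Z$ be the support of $P^+$, and let $\|v\|^2=\mathbb E_{P^+}[v^2]$. Each dataset $\mathcal D_\pm=(z_i^\pm)_{i=1}^{n^\pm}$ is i.i.d. from $P^\pm$. The two datasets may depend on each other.

The model $\mathcal H=\{p_\theta:\theta\in\Theta\}$ consists of conditional probability mass functions. On $\mathcal Z$, the true and modeled density ratios are

$$
g^*=\frac{p^-}{p^+}=\frac1{1-t}\Big(\frac{p_{\rm ref}}{p^+}-t\Big),\qquad g_\theta=\frac1{1-t}\Big(\frac{p_{\rm ref}}{p_\theta}-t\Big).\tag{2}
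$$

For a differentiable, strictly convex function $f$, put $h^+_\theta=g_\theta f'(g_\theta)-f(g_\theta)$ and $h^-_\theta=-f'(g_\theta)$. The population and empirical Bregman losses are

$$
\begin{aligned}
\mathcal L(\theta)&=\mathbb E_{P^+}\big[f(g^*)-f(g_\theta)-f'(g_\theta)(g^*-g_\theta)\big],\\
\hat{\mathcal L}(\theta)&=\frac1{n^+}\sum_{i=1}^{n^+}h^+_\theta(z_i^+)+\frac1{n^-}\sum_{i=1}^{n^-}h^-_\theta(z_i^-)+\mathbb E_{P^+}[f(g^*)].
\end{aligned}
$$

The last term does not depend on $\theta$ and is included only for convenience. The DDRO estimator without regularization ($\gamma=0$) is a minimizer $\hat\theta$ of $\hat{\mathcal L}$, with ties broken by any fixed rule. With independent uniform signs $\sigma_i$, the Rademacher complexity of the model is

$$
\mathcal R_n(\mathcal H)=\max_{P\in\{P^+,P^-\}}\ \mathbb E_{z_1,\dots,z_n\sim P,\ \sigma}\ \sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n\sigma_ip_\theta(z_i)\Big|.
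$$

**Assumption 3.2 (Assumption on Density Ratios).** All values of all $g_\theta$ lie in a bounded open interval $I$, and $\mu:=\inf_I f''>0$. The true ratio exists and has the same range: $P^-$ is supported in $\mathcal Z$, and $g^*$ takes values in the closure of $I$.

**Assumption 3.3 (Assumption on Losses).** For all $\theta,\theta'\in\Theta$ and $z\in\mathcal Z$,

$$
|h^\pm_\theta(z)-h^\pm_{\theta'}(z)|\le \mathrm{Lip}(h)\,|p_\theta(z)-p_{\theta'}(z)|.
$$

These are the hypotheses of Higuchi and Suzuki (2025) in the form in which their proof uses them. The second sentence of Assumption 3.2 is implicit there, and it holds automatically when $p^+\in\mathcal H$. Section 4.2 shows that this sentence is needed, and that Assumption 3.3 is the reading of their Lipschitz condition under which (1) is true.

### 3.2 The Proposed Argument

**Proposition 3.4.** *Let $z_1,\dots,z_n$ be i.i.d. on a finite set, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the $z_i$. Let $T$ be finite, and let $(h_\theta)_{\theta\in T}$ and $(u_\theta)_{\theta\in T}$ be real functions such that $|h_\theta-h_{\theta'}|\le|u_\theta-u_{\theta'}|$ pointwise for all $\theta,\theta'\in T$. With $\bar h_\theta=\mathbb E\,h_\theta(z_1)$,*

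$$
\mathbb E\max_{\theta\in T}\sum_{i=1}^n\big(\bar h_\theta-h_\theta(z_i)\big)\le \mathbb E\max_{\theta\in T}\sum_{i=1}^n2\sigma_iu_\theta(z_i).
$$

Appendix A contains the proof. The idea is to look at one data point $z$ and the maximizer $\alpha$ that it selects. The population loss of $\alpha$ has the same mean as the loss at $z$ of an independent copy $\beta$ of $\alpha$. The gap at $z$ thus becomes a difference between two models at the same point, to which the Lipschitz condition applies at once.

## 4 Theoretical Analysis

### 4.1 Estimation error bound

**Theorem 4.1.** *Under Assumptions 3.1–3.3,*

$$
\mathbb E\,\|p_{\hat\theta}-p^+\|^2\le \frac{2(1-t)^2}{t^2\mu}\Big[2\,\mathrm{Lip}(h)\big(\mathcal R_{n^+}(\mathcal H)+\mathcal R_{n^-}(\mathcal H)\big)+\inf_{\theta\in\Theta}\mathcal L(\theta)\Big].\tag{3}
$$

*In particular, (1) holds, since $m_+\le1$.*

We prove this in Appendix B. Takahashi et al. (2026) count the factor involving $1/m_+$ among the drawbacks of DDRO, and Theorem 4.1 shows that this factor is unnecessary. The constant $\mathrm{Lip}(h)$ can still be large when the model assigns small probabilities.

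### 4.2 Connection to the original statement

Three points in the original statement need interpretation. The proof of Theorem 4.1 does not depend on this discussion.

**The minimizer.** The original statement displays the population loss in the definition of $\hat\theta$, whereas its proof treats the empirical minimizer, as we do. For a population minimizer, (3) follows from Step 1 of Appendix B alone.

**The true ratio.** The original derivation of $\hat{\mathcal L}$ changes measure from $P^+$ to $P^-$, which requires the support condition in Assumption 3.2. The original proof also uses $f''\ge\mu$ between $g_\theta$ and $g^*$, which is what the range condition provides.

**The Lipschitz constant.** Higuchi and Suzuki write $h^\pm$ as functions of $p$ and contract onto $\mathcal H$, which is Assumption 3.3. Since they also refer to the interval $I$, one could instead take $h^\pm$ to be $\Lambda$-Lipschitz in the ratio $g$. Our proof covers this reading too. Taking $u_\theta=\Lambda g_\theta$ in Appendix B gives (3) with $\Lambda$ and $\{g_\theta\}$ in place of $\mathrm{Lip}(h)$ and $\mathcal H$.

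One can also keep $\mathcal H$. Let $\rho=t+(1-t)\sup I$. On $\mathcal Z$ we have $p_{\rm ref}/p_\theta\le\rho$ and $p_{\rm ref}\ge tm_+$, so

$$
|g_\theta-g_{\theta'}|=\frac{p_{\rm ref}\,|p_\theta-p_{\theta'}|}{(1-t)\,p_\theta p_{\theta'}}\le\frac{\rho^2}{t(1-t)m_+}\,|p_\theta-p_{\theta'}|.
$$

Hence (3) implies (1) with $\Lambda$ in place of $\mathrm{Lip}(h)$ whenever $m_+\le2t(1-t)/\rho^2$. Some such restriction is unavoidable, by part (c) below.

**Proposition 4.2.** *Inequality (1) is false in general under each of the following changes to the assumptions:*

- *(a) $g^*$ may take values outside the closure of $I$;*
- *(b) $P^-$ may have mass outside $\mathcal Z$;*
- *(c) $\mathrm{Lip}(h)$ is the Lipschitz constant in the ratio $g$.*

The counterexamples are in Appendix C.

## 5 Conclusion

We proved the consistency bound for DDRO from Taylor's formula and one replacement inequality. Comparing a maximizer with an independent copy makes a separate symmetrization stage unnecessary. Keeping the ratio $p_{\rm ref}/p^+$ intact removes the dependence on $m_+$.

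## A Proof of Proposition 3.4

*Proof.* Replace the summand $\bar h_\theta-h_\theta(z_i)$ by $2\sigma_iu_\theta(z_i)$ for $i=1,\dots,n$ in turn. At step $i$, condition on $(z_j,\sigma_j)_{j\ne i}$, so that the other summands add up to a fixed number $A_\theta$. Dropping the index $i$, it suffices to show that

$$
\mathbb E\max_\theta\big[A_\theta+\bar h_\theta-h_\theta(z)\big]\le\mathbb E\max_\theta\big[A_\theta+2\sigma u_\theta(z)\big].\tag{4}
$$

Let $\alpha=\alpha(z)$ attain the maximum on the left. Let $\beta$ have the same law as $\alpha$ and be independent of $z$. Then

$$
\mathbb EA_\alpha=\mathbb EA_\beta,\qquad \mathbb E\,\bar h_\alpha=\mathbb E\,\bar h_\beta=\mathbb E\,h_\beta(z),
$$

so the left side of (4) equals

$$
\mathbb E\Big[\frac{A_\alpha+A_\beta}2+h_\beta(z)-h_\alpha(z)\Big]\le\mathbb E\Big[\frac{A_\alpha+A_\beta}2+|u_\beta(z)-u_\alpha(z)|\Big].
$$

For each outcome, write $\{\alpha,\beta\}=\{a,b\}$ with $u_a(z)\ge u_b(z)$. The last bracket equals

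$$
\tfrac12\big[A_a+2u_a(z)\big]+\tfrac12\big[A_b-2u_b(z)\big]\le\mathbb E_\sigma\max_\theta\big[A_\theta+2\sigma u_\theta(z)\big].
$$

Taking expectations gives (4). ∎

## B Proof of Theorem 4.1

*Proof.* **Step 1: the loss controls the distance.** On $\mathcal Z$, equation (2) and the bounds $p_{\rm ref}/p^+\ge t$ and $p_\theta\le1$ give

$$
|g_\theta-g^*|=\frac{p_{\rm ref}}{p^+}\cdot\frac{|p_\theta-p^+|}{(1-t)\,p_\theta}\ge\frac t{1-t}\,|p_\theta-p^+|.
$$

Since $f''\ge\mu$ between $g_\theta$ and $g^*$, Taylor's formula yields, for every $\theta$,

$$
\mathcal L(\theta)\ge\frac\mu2\,\|g_\theta-g^*\|^2\ge\frac{t^2\mu}{2(1-t)^2}\,\|p_\theta-p^+\|^2.\tag{5}
$$

**Step 2: the loss of $\hat\theta$ is small.** Since $P^-=g^*P^+$, we have $\mathbb E\hat{\mathcal L}(\theta)=\mathcal L(\theta)$ for each fixed $\theta$. Minimality of $\hat\theta$ therefore gives $\mathbb E\hat{\mathcal L}(\hat\theta)\le\inf_\theta\mathcal L(\theta)$.

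There are finitely many possible datasets, so $\hat\theta$ takes values in a finite set $T\subseteq\Theta$. With $\bar h^\pm_\theta=\mathbb E_{P^\pm}[h^\pm_\theta]$,

$$
\begin{aligned}
\mathbb E\mathcal L(\hat\theta)-\inf_\theta\mathcal L(\theta)
&\le\mathbb E\big[\mathcal L(\hat\theta)-\hat{\mathcal L}(\hat\theta)\big]\\
&\le\sum_{s\in\{+,-\}}\frac1{n^s}\,\mathbb E\max_{\theta\in T}\sum_{i=1}^{n^s}\big(\bar h^s_\theta-h^s_\theta(z_i^s)\big)\\
&\le2\,\mathrm{Lip}(h)\big(\mathcal R_{n^+}(\mathcal H)+\mathcal R_{n^-}(\mathcal H)\big).
\end{aligned}
$$

The last line is Proposition 3.4, applied to each dataset with $u_\theta=\mathrm{Lip}(h)\,p_\theta$. Combining this with (5) at $\theta=\hat\theta$ proves (3). ∎

## C Proof of Proposition 4.2

*Proof.* Take independent datasets with $n^+=n^-=n$. In (a) and (b) there is one prompt, $t=1/2$, and the model is finite, so $\mathcal R_n(\mathcal H)\le|\mathcal H|/\sqrt n\to0$.

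**(a)** Let $p^+=(\frac34,\frac14)$, $p^-=(\frac14,\frac34)$ and $\mathcal H=\{p_{\rm ref}\}$. Then $g_\theta\equiv1$ and $g^*=(\frac13,3)$. Let $I=(1-\varepsilon,1+\varepsilon)$. Choose $f$ with $f(1)=f'(1)=0$ and with $f''$ continuous, positive, equal to 1 on $I$, and of total integral at most $3\varepsilon$.

Then $\mu=1$ and $|f'|\le3\varepsilon$, so $\mathcal L=\mathbb E_{P^+}[f(g^*)]\le6\varepsilon$. The left side of (1) is $1/16$. As $n\to\infty$, the right side tends to $32\mathcal L\le192\varepsilon$, which is smaller for small $\varepsilon$.

**(b)** Let $p^+=(1,0,0)$, $p^-=(0,\frac12,\frac12)$ and $f(s)=(s-1)^2/2$. Let $\mathcal H=\{p,q\}$, where $p=(0.8,0.1,0.1)$ and $q=(\frac12,\delta,\frac12-\delta)$. Let $I$ contain 0 and all modeled ratios.

The ratio of $q$ at the second response is $1/(2\delta)-1$, so $\mathbb E\hat{\mathcal L}(q)\to-\infty$ as $\delta\to0$. Fix $\delta$ with $\mathbb E\hat{\mathcal L}(q)<\mathbb E\hat{\mathcal L}(p)$. By the law of large numbers, $q$ is selected with probability tending to 1. The left side of (1) thus tends to $1/4$, while the right side tends to $2\mathcal L(p)=1/16$.

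**(c)** Let $\mathcal Y=\{-1,1\}$, let $p_{\rm x}$ be uniform on $K=4n^2$ prompts, and let $p^+=p^-=p_{\rm ref}\equiv\frac12$. Take $t=1-\varepsilon$ with $0<\varepsilon\le\frac12$, and $f(s)=(s-1)^2/2$. For $\theta\in\{0\}\cup\{-1,1\}^K$, set

$$
p_\theta(y\mid x)=\frac12+\frac{\varepsilon\theta_xy}8,\qquad\text{so that}\qquad g_\theta=1-\frac{\theta_xy}{4+\varepsilon\theta_xy}\in I:=(0,2).
$$

The losses $h^+=(g^2-1)/2$ and $h^-=1-g$ are 2-Lipschitz in $g$ on $I$. Also $\mu=1$, $m_+=\frac12$ and $\mathcal L(0)=\hat{\mathcal L}(0)=0$.

With probability at least $1-\binom{2n}2/K\ge\frac12$, all $2n$ sampled prompts are distinct. On this event, choosing $\theta_x=y$ at preferred samples and $\theta_x=-y$ at unpreferred samples makes every loss term negative. Hence $\hat\theta\ne0$ and $\|p_{\hat\theta}-p^+\|^2=\varepsilon^2/64$. The left side of (1) is therefore at least $\varepsilon^2/128$.

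On the other hand, $\mathcal R_n(\mathcal H)\le\frac1{2\sqrt n}+\frac\varepsilon8$, so the right side is at most $512\,\varepsilon^2\big(\frac1{2\sqrt n}+\frac\varepsilon8\big)$. This is less than $\varepsilon^2/128$ for small $\varepsilon$ and large $n$. ∎
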